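# How Well Can Coordinated Neighborhood Samples Preserve Cosine Similarity?

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinated neighborhood sampling represents a graph node by other nodes drawn from its neighborhood. The coordinates of such an embedding can be inspected, and two nodes are compared by how often their samples agree. The paper that introduced the COLOGNE samplers asked whether these embeddings can capture established similarity measures, with cosine similarity as its example.

We show that for the cosine they cannot, even after an arbitrary monotone recalibration of the collision probability. Coordinated $L_2$ sampling separates cosine $c$ from cosines below $c^2/4$, and we prove that no sampler improves the exponent 2. For samplers that see only a node's own frequency vector and shared randomness, the best approximation factor for the cosine on $n$-node graphs is $\tilde\Theta(n^{1/8})$, and the best distortion of the collision probability is $\tilde\Theta(n^{1/5})$. A new sampler attains both bounds and the whole trade-off between them, while the existing ones lose a factor $\Omega(\sqrt n)$. Finally, we give an explicit graph on which a polynomial loss remains for samplers tailored to that graph.

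The lower bounds use no complexity assumption. They require only that a node is its own sample at most half of the time.

## 1 Introduction

The COLOGNE framework [1] builds node embeddings whose coordinates are graph nodes. Each coordinate is drawn from the local neighborhood, and shared randomness makes similar neighborhoods likely to return the same node. Every agreement between two embeddings thus comes with an explanation, namely a node that lies in both neighborhoods. Kutzkov [1, 2] relates the collision probability of $L_2$ sampling to cosine similarity. The first open question of [1] asks for interpretable embeddings that preserve a known measure such as the cosine itself.

To see the difficulty, consider a user who follows 100 accounts, all of which are among the 10,000 accounts followed by a news aggregator. The cosine of these two sets is $0.1$, and their min-wise samples agree with probability $0.01$. Now take two users who follow 1,000 accounts each and have 40 in common. Their cosine is only $0.04$, yet their samples agree with probability about $0.02$. The two pairs appear in the wrong order. Neither more samples nor an increasing correction formula can repair this.

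A different way of coordinating the samples might do better. If the coordinates need not be neighborhood nodes, the problem disappears altogether: SimHash [4] has a collision probability that is exactly an increasing function of the cosine. Any loss we prove is therefore a cost of sampling from the neighborhood.

We measure the loss in two ways. The *approximation factor* says how accurately the cosine can be recovered from the collision probability. The *distortion* says how far the collision probability is from being a monotone function of the cosine. Our contributions are the following.

- **The quadratic gap is optimal.** No sampler reliably ranks cosine $c$ above cosine $c^{2-\varepsilon}$ (Theorem 1). In this sense $L_2$ sampling cannot be improved.
- **A tight trade-off.** A local sampler can combine a factor $R$ in the cosine with a factor $D$ in the probability only if $D^5R^8=\Omega(n/\log n)$ (Theorem 2). We give a sampler that does so once $D^5R^8$ exceeds a constant times $n$ (Theorem 3).
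- **An explicit hard graph.** A polynomial loss persists for algorithms that see the whole graph and have unlimited time (Theorem 4).

| | Distortion | Approximation factor |
|---|---|---|
| Samplers of [1] | $\Omega(n^{1/2})$ | $\Omega(n^{1/2})$ |
| Best local sampler | $\tilde\Theta(n^{1/5})$ | $\tilde\Theta(n^{1/8})$ |
| Samplers tailored to the graph | $\Omega(n^{1/12})$ | $\Omega(n^{1/24})$ |

## 2 Organization of the paper

Section 3 defines the model and outlines the arguments. Section 4 contains the lower bounds, the matching sampler and the explicit graph. Section 5 treats deeper neighborhoods and related settings. Earlier work is reviewed in Section 6, and Section 7 states what remains open.

## 3 Notation and overview of techniques

Let $G=(V,E)$ have node set $V=[n]$ and $m$ edges. We write $N_k(u)$ for the nodes within distance $k$ of $u$. As in [1], the frequency vector $\mathbf f^k_u$ records in coordinate $z$ the number of walks of length at most $k$ from $u$ to $z$. Put
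$$x_u=\mathbf f^k_u/\|\mathbf f^k_u\|_2,\qquad \cos(u,v)=\langle x_u,x_v\rangle .$$
For $k=1$ the frequency vector is the indicator of $u$ together with its neighbors. A *pair* always consists of two distinct nodes. Logarithms are binary.

**Samplers.** A *sampler* on $G$ is any jointly distributed family of random nodes $s_u\in N_k(u)$, $u \in V$. Its collision probability is $P(u,v)=\Pr[s_u=s_v]$. This also covers embeddings with many coordinates, independent or not: the expected fraction of agreeing coordinates is the collision probability of a randomly chosen coordinate.

A sampler is *local* if $s_u=h(\omega,u,\mathbf f^k_u)$, where the function $h$ and the distribution of the seed $\omega$ may depend on $n$ but not on the edges. The seed can include private coins for every node. The sampling rules that the sketches of [1] are designed to evaluate are local.

For $k=1$, a sampler is *proper* if $\Pr[s_u=u]\le 1/2$ for every non-isolated node $u$. Every $L_p$ sampler is proper, since it is uniform on $N_1(u)$. The condition excludes degenerate solutions like the following. Pick one uniform node $z$, and let each $u$ independently return $z$ with probability $x_u[z]$ and itself otherwise. Then $P(u,v)=\cos(u,v)/n$ for non-adjacent pairs, but nearly every coordinate just repeats the node's own name.

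**Faithfulness.** Let $R,D\ge1$. A sampler is *$(R,D)$-faithful* on $G$ if any two pairs satisfy
$$\cos(u,v)\ge R\cos(u',v')\quad\Longrightarrow\quad P(u',v')\le D\,P(u,v).$$
This captures both measures from the introduction.

- A sampler has *distortion* $D$ if some nondecreasing $\varphi$ satisfies $\varphi(\cos)\le P\le D\varphi(\cos)$ on all pairs. It is then $(1,D)$-faithful.
- A sampler has *approximation factor* $R$ if some nondecreasing $g$ satisfies $\cos\le g(P)\le R\cos$ on all pairs. It is then $(2R,1)$-faithful. Indeed, a pair of cosine zero never collides, and otherwise the premise gives $g(P(u,v))>g(P(u',v'))$.

**Coordinated $L_2$ sampling.** For nonnegative unit vectors $x,y$ let $S=\sum_z\min(x[z]^2,y[z]^2)$. The $L_2$ sampler of [1] is designed to collide with probability of order $S$. We use the following exact version. Draw independent standard exponential variables $e_z$, and let $\mathrm{race}(x)$ be the index that minimizes $e_z/x[z]^2$. By [7, Section II and Theorem IV.5], $\mathrm{race}(x)=z$ with probability $x[z]^2$, and $J=\Pr[\mathrm{race}(x)=\mathrm{race}(y)]$ satisfies $S/(2-S)\le J\le S$.

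Write $x[z]y[z]$ as a minimum times a maximum. For any set $Z$ of coordinates, Cauchy–Schwarz then gives
$$\Big(\sum_{z\in Z}x[z]y[z]\Big)^2\le 2\sum_{z\in Z}\min(x[z]^2,y[z]^2).\tag{1}$$
With $c=\langle x,y\rangle$ it follows that
$$c^2/4\le S/2\le J\le S\le c.\tag{2}$$

**Overview.** A birthday argument shows that some pairs of cosine $c$ collide with probability $\Omega(c^2)$. A star shows that other pairs of cosine $c$ collide with probability $O(c^2)$. Thus a faithful sampler must roughly follow the curve $c^2$.

For nested neighborhoods $A\subset B$, this means that $A$ often copies the sample of $B$ when that sample lies in $A$. Our main lemma shows that such copying spills over to sets that meet $B$ in a single node. Those pairs have a tiny cosine and collide too often. The matching sampler uses just as much of this copying as nested pairs require.

## 4 Sampling for cosine similarity

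### 4.1 Lower bounds

In this subsection $k=1$. Fix disjoint sets $U$ of *hubs* and $W$ of *centers*, each of size $M\ge4$. A *system* is a jointly distributed family
$$s(u,A)\in A\cup\{\bot\},\qquad u\in W,\quad \emptyset\ne A\subseteq U,$$
with $\Pr[s(u,A)=\bot]\le1/2$. Systems arise in two ways, and in both $\bot$ means that a node returned itself.

1. A proper local sampler on $n\ge2M$ nodes gives $s(u,A)=h(\omega,u,\mathbf 1_{A\cup\{u\}})$.
2. Let $H_M$ be the bipartite graph with the hubs on one side and, for each $(u,A)$, a node adjacent to exactly $A$. Any proper sampler on $H_M$ gives a system.

The pair $(u,A),(v,B)$ with $u\neq v$ has *type* $(a,b,i)=(|A|,|B|,|A\cap B|)$. Its cosine is $i/\sqrt{(a+1)(b+1)}$, which lies between $i/(2\sqrt{ab})$ and $i/\sqrt{ab}$. Let $p(a,b,i)$ be the average of $\Pr[s(u,A)=s(v,B)\ne\bot]$ over all pairs of this type.

Suppose that $p(\tau')>Dp(\tau)$ for two types $\tau,\tau'$. By averaging, there are pairs of these types, with four distinct centers, whose collision probabilities satisfy the same inequality. They occur together in one graph. In the second case this is $H_M$, and in the first we join the four centers to their sets. It therefore suffices to study $p$.

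Relabeling $U$ and $W$ by independent uniform permutations does not change $p$. In the next two proofs we may thus assume that the distribution of the system is invariant under relabeling. Then all pairs of one type have the same collision probability, and
$$\frac1{2|A|}\le\Pr[s(u,A)=z]\le\frac1{|A|}\qquad(z\in A).\tag{3}$$

**Lemma 1.** *For positive integers $\ell$ and $t$ with $\ell\le M$ and $4t^2\le M$,*
$$p(1,\ell,1)\le \frac1\ell\qquad\text{and}\qquad p(t,t,1)\ge\frac1{8t^2}.$$

**Proof:** The first bound follows from (3). For the second, take $4t$ sets of size $t$ that share a hub $z$ and are otherwise disjoint, and give them distinct centers. Let $X$ count those that sample $z$. By (3) we have $\mathbb EX\ge2$, and so
$$16t^2\,p(t,t,1)\ge\mathbb E[X(X-1)]\ge(\mathbb EX)^2-\mathbb EX\ge2.\qquad\Box$$

The next lemma is the spill-over step. If $B$ is a random union of petals of a sunflower, then many petals inside $B$ can sample the core only if many petals outside $B$ do so too.

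**Lemma 2.** *Let $a,q\ge2$ be integers with $16qa\le M$, and let $b=1+q(a-1)$. Then*
$$p(a,b,a)\le15a\,p(a,b,1)+\frac{6\log M}{q^2}.$$

**Proof:** Fix distinct centers $u,v$. Let $A_1,\dots,A_{16q}$ be sets of size $a$ that share a hub $z$ and are otherwise disjoint. Independently of the system, choose a uniform $q$-element set $T\subseteq[16q]$. The set $B=\bigcup_{j\in T}A_j$ has size $b$. Define
$$F=\{j:s(u,A_j)=z\},\qquad X=|F\cap T|,\qquad Y=|F\setminus T|,$$
and let $\chi$ be the indicator of $s(v,B)=z$.

For $j\in T$, the pair $(u,A_j),(v,B)$ has type $(a,b,a)$. By symmetry it collides at $z$ with probability $p(a,b,a)/a$. For $j\notin T$, it has type $(a,b,1)$ and can collide only at $z$. Hence
$$\mathbb E[\chi X]=\frac qa\,p(a,b,a),\qquad \mathbb E[\chi Y]=15q\,p(a,b,1).$$

Let $\mathcal B$ be the event $X>Y+2\log M$. It requires that $|F|>2\log M$ and that $T$ contains more than half of $F$. Condition on $F$, which is independent of $T$. A fixed set of $j$ indices lies in $T$ with probability at most $16^{-j}$. By a union bound over the subsets of $F$, the set $T$ contains more than half of $F$ with probability at most $2^{|F|}16^{-|F|/2}=2^{-|F|}$. Thus $\Pr[\mathcal B]\le M^{-2}$.

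In every outcome,
$$\chi X\le\chi Y+2\chi\log M+q\mathbf 1_{\mathcal B}.$$
Take expectations. We have $\mathbb E\chi\le1/b$ by (3), and $q/M^2\le1/b$. Therefore
$$\frac qa\,p(a,b,a)\le15q\,p(a,b,1)+\frac{3\log M}{b}.$$
The claim follows because $b\ge qa/2$. $\Box$

Since $qa/2\le b\le qa$, the four types in these lemmas have the following cosines.

| Type | $(t,t,1)$ | $(a,b,a)$ | $(a,b,1)$ | $(1,\ell,1)$ |
|---|---|---|---|---|
| Cosine | $\le 1/t$ | $\ge 1/(2\sqrt q)$ | $\le \sqrt2/(a\sqrt q)$ | $\ge 1/(2\sqrt\ell)$ |

We compare the first type with the second, and the third with the fourth. If
$$p(t,t,1)\le D\,p(a,b,a)\qquad\text{and}\qquad p(a,b,1)\le D\,p(1,\ell,1),\tag{4}$$
then the two lemmas give
$$\frac1{8Dt^2}\le\frac{15aD}{\ell}+\frac{6\log M}{q^2}.\tag{5}$$

By (2), $L_2$ sampling ranks a pair of cosine $c$ above every pair of cosine less than $c^2/4$. Our first theorem shows that the exponent is optimal.

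**Theorem 1.** *For every $\varepsilon\in(0,1)$ and $C\ge1$ there is an $M$ such that every proper sampler on $H_M$ has two pairs with*
$$\cos(u',v')\le\cos(u,v)^{2-\varepsilon}/C\qquad\text{and}\qquad P(u',v')>C\,P(u,v).$$
*Every proper local sampler on $n\ge2M$ nodes has two such pairs in some $n$-node graph.*

**Proof:** For a large integer $q$, set
$$t=\lceil C(2\sqrt q)^{2-\varepsilon}\rceil,\qquad \ell=q^{\lceil4/\varepsilon\rceil},\qquad a=\lceil C(2\sqrt\ell)^{2-\varepsilon}\rceil,$$
and $M=\max(4t^2,\ell,16qa)$. By the table, both comparisons meet the cosine condition of the theorem. If the required pairs do not exist, then (4), and hence (5), holds with $D=C$.

Keep $C$ and $\varepsilon$ fixed. The left side of (5) is $\Omega(q^{-2+\varepsilon})$. On the right, $a/\ell=O(\ell^{-\varepsilon/2})=O(q^{-2})$ and $\log M=O(\log q)$. This is a contradiction for large $q$. $\Box$

A different choice of parameters gives the dependence on the graph size.

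**Theorem 2.** *If a proper local sampler is $(R,D)$-faithful on all $n$-node graphs, then $D^5R^8=\Omega(n/\log n)$.*

**Proof:** Put $M=\lfloor n/2\rfloor$ and $K=DR^2$. Suppose that $D^5R^8\log M\le\eta M$ for a sufficiently small absolute constant $\eta>0$. Set
$$q=\lceil864K\log M\rceil,\qquad t=\lceil2R\sqrt q\rceil,\qquad a=\lceil3R\sqrt{M/q}\rceil,\qquad\ell=M.$$
We have $R^2q=O(DR^4\log M)=O(\eta M)$. In particular $q\le M$, so $3\le a\le4R\sqrt{M/q}$. Also $t\le3R\sqrt q$. Hence
$$4t^2\le36R^2q\le M\qquad\text{and}\qquad16qa\le64\sqrt{R^2qM}\le M,$$
and both lemmas apply.

By the table, the ratio of the cosines is at least $R$ in both comparisons. Faithfulness gives (4) and thus (5). The left side of (5) is at least $1/(72Kq)$, and by the choice of $q$ its last term is at most $1/(144Kq)$. It follows that
$$M\le2160\,KDqa\le8640\,KDR\sqrt{Mq}.$$
Therefore
$$M=O(K^2D^2R^2q)=O(D^5R^8\log M)=O(\eta M),$$
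a contradiction for small $\eta$. $\Box$

### 4.2 A matching sampler

We now allow any $k$. The sampler has parameters $\theta\ge1$ and $0<\delta\le1/12$. For a given pair of vectors, call a coordinate *lopsided* if one of its two values is at least $\theta$ times the other. We combine three mechanisms.

1. By default, a node runs one race and uses the winner as the seed of a second race. This squares the collision probability, which keeps it at $O(c^2)$. It suffices for coordinates that are not lopsided.
2. For lopsided coordinates, nodes may *mark* a candidate using two shared thresholds. Whenever the side with the smaller value can mark the candidate in this way, the other side is certain to mark it.
3. A small shared random set of candidates adds a term of order $c/\sqrt n$. This takes care of very small cosines.

The last two mechanisms are described by one function on $[0,1]^2$:
$$\alpha(\xi,r)=\begin{cases}1&\text{if } r<\delta\xi^2/\theta^3,\\ 1/\theta&\text{if }\delta\xi^2/\theta^3\le r<\delta\xi^2/\theta,\\ \xi&\text{if } r>1-\delta/\sqrt n,\\ 0&\text{otherwise.}\end{cases}$$

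> **Figure 1: Cosine sampling**
>
> *Shared randomness, all independent:* races $\mathrm{race}_0,\mathrm{race}_1,\dots,\mathrm{race}_n$, and a uniform $r_z\in[0,1]$ for each $z\in V$.
>
> For each node $u$:
> 1. Set $w_u=\mathrm{race}_0(x_u)$ and $\tilde s_u=\mathrm{race}_{w_u}(x_u)$.
> 2. Using fresh coins, mark each $z\in N_k(u)$ with probability $\alpha(x_u[z],r_z)$.
> 3. If $u$ marked exactly one node, return that node. Otherwise return $\tilde s_u$.

The sampler is local. Given $x_u$, it takes $O(|N_k(u)|)$ operations, with the shared variables generated on demand. For $k=1$ this is $O(m+n)$ in total.

**Theorem 3.** *For every graph, every $k$ and every pair of cosine $c$, the sampler of Figure 1 satisfies*
$$\frac\delta{16}\Big(\frac{c^2}{\theta^2}+\frac c{\sqrt n}\Big)\le P(u,v)\le3\Big(c^2+\frac c{\theta^3}+\frac c{\sqrt n}\Big).\tag{6}$$
*Each sample is within total variation distance $3\delta$ of the $L_2$ distribution. For $k=1$ it is exactly uniform on $N_1(u)$, so the sampler is proper.*

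*Let $C_0=48/\delta$. If $D^5R^8\ge(2C_0)^8n$, then the choice $\theta=\sqrt{DR^2/C_0}$ makes the sampler $(R,D)$-faithful. In particular, for fixed $\delta$ one can obtain distortion $O(n^{1/5})$, or approximation factor $O(n^{1/8})$.*

**Proof:** Write $x=x_u$, $y=x_v$ and $I=\sum_zx[z]^2y[z]^2$. Note that $I\le c^2$.

*Default samples.* The node $\tilde s_u$ has exactly the $L_2$ distribution. With probability $J$ the two nodes use the same second race, and otherwise they use independent ones. By (2),
$$J^2\le\Pr[\tilde s_u=\tilde s_v]=J^2+(1-J)I\le2c^2.$$

*Single marks.* Integrating $\alpha$ over $r$ shows that $u$ marks $z$ with probability at most
$$\delta\big(2x[z]^2+x[z]/\sqrt n\big).\tag{7}$$
Since $\|x\|_1\le\sqrt n$, these bounds sum to at most $3\delta\le1/4$. This proves the total variation claim. For $k=1$, the distribution of $s_u$ is invariant under permutations of $N_1(u)$, so it is uniform.

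*Joint marks.* Let $\kappa_z$ be the probability that both nodes mark $z$. If $\xi\ge\zeta$ are the values $x[z],y[z]$ in sorted order, then
$$\kappa_z=\int_0^1\alpha(\xi,r)\,\alpha(\zeta,r)\,dr.$$
The range $r>1-\delta/\sqrt n$ contributes $\delta\xi\zeta/\sqrt n$. Everything else comes from $r<\delta\zeta^2/\theta$, and this range splits into three parts.

- The integrand is $1$ on an interval of length $\delta\zeta^2/\theta^3$.
- It is $1/\theta$ on an interval of length at most $\delta\min(\xi^2/\theta^3,\zeta^2/\theta)\le\delta\xi\zeta/\theta^2$.
- It is $1/\theta^2$ on the rest, whose length is at most $\delta\zeta^2/\theta$.

Each part contributes at most $\delta\xi\zeta/\theta^3$, so
$$\frac{\delta\xi\zeta}{\sqrt n}\le\kappa_z\le\delta\xi\zeta\Big(\frac3{\theta^3}+\frac1{\sqrt n}\Big).\tag{8}$$
If $z$ is lopsided, then $\xi^2/\theta^3\ge\zeta^2/\theta$, so $\alpha(\xi,r)=1$ for all $r<\delta\zeta^2/\theta$. In that case
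$$\kappa_z\ge\frac{\delta\zeta^2}{\theta^2}+\frac{\delta\xi\zeta}{\sqrt n}.\tag{9}$$

*Upper bound in (6).* A collision requires that the default samples agree, or that both nodes mark a common node, or that one of them marks the default sample of the other. Marks are independent of the races. By (7) and (8),
$$P(u,v)\le2c^2+\delta c\Big(\frac3{\theta^3}+\frac1{\sqrt n}\Big)+2\delta\Big(2I+\frac c{\sqrt n}\Big),$$
which is at most the right side of (6).

*Lower bound in (6).* With probability at least $1/2$, neither node marks anything. Likewise, for each $z$, with probability at least $1/2$ neither marks a node other than $z$, and this event is independent of the marks at $z$. Summing over disjoint events gives
$$P(u,v)\ge\frac12\Big(J^2+\sum_z\kappa_z\Big).$$

Suppose the lopsided coordinates contribute at least $c/2$ to $\langle x,y\rangle$. By (1), their values $\zeta^2$ sum to at least $c^2/8$, so the first terms of (9) sum to at least $\delta c^2/(8\theta^2)$.

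Otherwise the remaining coordinates contribute at least $c/2$. Each of them has $\zeta^2\ge\xi\zeta/\theta$. Thus $S\ge c/(2\theta)$ and $J^2\ge c^2/(16\theta^2)\ge\delta c^2/(8\theta^2)$.

In both cases the terms $\delta\xi\zeta/\sqrt n$ add a further $\delta c/\sqrt n$. This proves (6).

*Faithfulness.* Denote the left and right sides of (6) by $\varphi(c)$ and $\psi(c)$, regarded as increasing functions on $[0,\infty)$. The assumption on $D^5R^8$ gives $DR\ge2C_0$, and hence $\theta\ge1$. It also gives
$$DR\,\theta^3=D^{5/2}R^4/C_0^{3/2}\ge2C_0\sqrt n.$$
Together these imply $DR/\sqrt n\ge C_0(\theta^{-3}+n^{-1/2})$. For all $c\ge0$ we obtain
$$D\varphi(Rc)=\frac3{C_0}\Big(\frac{DR^2c^2}{\theta^2}+\frac{DRc}{\sqrt n}\Big)\ge\psi(c).$$
So every pair satisfies $\varphi(c)\le P\le D\varphi(Rc)$, which implies faithfulness. Taking $R=1$ gives the distortion bound. Taking $D=1$ and $g=\varphi^{-1}$ gives the approximation factor. $\Box$

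### 4.3 An explicit hard graph

Theorem 2 concerns local samplers, and the graph $H_M$ is exponentially large in $M$. This leaves room for an algorithm that adapts its coordination to the few neighborhoods that occur in its input. To rule it out, we need a small family of large sets in which every point of every set is the core of a sunflower. Tangent paraboloids over a finite field have this property. Again $k=1$.

**Theorem 4.** *For every odd prime $q$ there is an explicit graph with $n=\Theta(q^4)$ nodes on which every proper $(R,D)$-faithful sampler satisfies*
$$DR^2\ge q^{1/3}/64=\Omega(n^{1/12}).$$

**Proof:** The graph is a disjoint union of three kinds of bipartite components, each with its own hubs. We never compare hubs, so edges between hubs may be added to make the graph connected.

*Stars.* For each power of two $\ell\le q^4$, take $\ell$ hubs, one node adjacent to all of them, and a leaf at each hub. The collisions of the central node with different leaves are disjoint events. Hence there is a pair with
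$$\cos\ge1/(2\sqrt\ell)\qquad\text{and}\qquad P\le1/\ell.\tag{10}$$

*Lines.* For each power of two $t$ with $4\le t\le q$, take the points of $\mathbb F_t^3$ as hubs. Add a node for each affine line, adjacent to its $t$ points. Each point lies on $r=t^2+t+1$ lines, and there are $t^2r$ lines. Let $X$ be the number of lines that sample a uniformly random point. Properness gives $\mathbb EX\ge r/(2t)\ge2$, so $\mathbb E[X(X-1)]\ge(\mathbb EX)^2/2\ge r^2/(8t^2)$. Hence some two lines through a common point have
$$\cos\le1/t\qquad\text{and}\qquad P\ge1/(8t^2).\tag{11}$$

*Paraboloids.* Let $\nu$ be a non-square in $\mathbb F_q$, and put $Q(w)=w_1^2-\nu w_2^2$ for $w\in\mathbb F_q^2$. This form vanishes only at $0$. Take $\mathbb F_q^2\times\mathbb F_q$ as hubs, and a node $o$ adjacent to all of them. For each of the $q^4$ polynomials
$$\pi(w)=\lambda Q(w)+\langle\sigma,w\rangle+\mu\qquad(\lambda,\mu\in\mathbb F_q,\ \sigma\in\mathbb F_q^2),$$
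add a node $\pi$ adjacent to the $q^2$ hubs $(w,\pi(w))$. The whole graph has $\Theta(q^4)$ nodes.

The polynomials through a hub $(w_0,y_0)$ can be written uniquely as
$$\lambda Q(w-w_0)+\langle\sigma',w-w_0\rangle+y_0.$$
Grouping them by $\sigma'$ gives $q^2$ classes of size $q$. Call two distinct members of a class *tangent*. Their difference is a nonzero multiple of $Q(w-w_0)$, so they share exactly one hub and have cosine less than $1/q^2$. There are at most $q^3\cdot q^2\cdot q^2=q^7$ ordered tangent pairs.

Now put $K=DR^2$ and suppose that $K<q^{1/3}/64$. Since $K\ge1$, this also gives $K\le q/256$. Choose a power of two $t\in[2R\sqrt q,4R\sqrt q)$. Then $4\le t\le q$. For every $\pi$ we have $\cos(o,\pi)\ge1/(2\sqrt q)\ge R/t$, so (11) and faithfulness give
$$P(o,\pi)\ge\frac1{8Dt^2}\ge\frac1{128Kq}.$$

Let $Y$ count the polynomials with $s_\pi=s_o$. Then $\mathbb EY\ge q^3/(128K)\ge2q^2$. These polynomials all pass through the hub $s_o$, where they fall into $q^2$ classes. By Cauchy–Schwarz, at least $Y^2/q^2-Y$ ordered tangent pairs collide. The expectation of this number is at least
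$$\frac{(\mathbb EY)^2}{q^2}-\mathbb EY\ge\frac{(\mathbb EY)^2}{2q^2}\ge\frac{q^4}{2^{15}K^2}.$$
So some tangent pair has $P\ge2^{-15}K^{-2}q^{-3}$.

Finally, choose a power of two $\ell\in\big(q^4/(8R^2),\,q^4/(4R^2)\big]$. The pair in (10) has cosine at least $R/q^2$. Comparing it with the tangent pair gives
$$2^{-15}K^{-2}q^{-3}\le D/\ell\le8K/q^4.$$
Thus $K^3\ge q/2^{18}$, contrary to our assumption. $\Box$

### 4.4 Discussion

The samplers of [1] are far from the optimal trade-off. For $k=1$ their collision probabilities are of the order of the Jaccard similarity. Take a leaf and a node of degree $\lfloor n/2\rfloor$ with a common neighbor. This pair has cosine $\Theta(n^{-1/2})$ and collision probability $\Theta(1/n)$. Take also two nodes of degree $t=\Theta(R\sqrt n)$ with one common neighbor. Their cosine and their collision probability are both $\Theta(1/t)$. For $R$ up to a small multiple of $\sqrt n$ both pairs fit in one graph, so faithfulness forces $DR=\Omega(\sqrt n)$.

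Theorems 1 and 3 describe different regimes. When the cosines are fixed and $n$ grows, no sampler improves on the quadratic gap. When $n$ is fixed, the largest errors of $L_2$ sampling occur at polynomially small cosines, and these errors can be reduced. Such pairs rarely collide, so the improvement is visible only with many coordinates. The main role of Theorem 3 is to show that the exponents in Theorem 2 are the right ones.

The lower bounds concern similarity read from the collision probability, which is how [1, 2] define coordinated sampling. They do not apply to sketches that store numerical weights with the samples and use them in the estimator. Such sketches can estimate inner products [10].

## 5 Extensions

**Deeper neighborhoods.** Fix $k\ge2$ and $p\in\{0,1,2\}$. In place of properness, assume that each sample is within total variation distance $1/4$ of the $L_p$ distribution. In the constructions, attach each non-hub node $u$ to a private path with $k-1$ edges, and join the far end of the path, instead of $u$, to the set $A$.

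A walk from $u$ can reach a hub only in its $k$-th step. So $\mathbf f^k_u$ is $\mathbf 1_A$ plus a vector on the private path that depends only on $k$. Cosines and node counts change by factors depending only on $k$, and samples on the private path play the role of $\bot$. Once $|A|$ exceeds a constant depending on $k$, the sample lies in $A$ with probability at least $1/2$. The proofs use properness only for sets of size $t$, and $t$ grows with $q$. Hence Theorems 1, 2 and 4 carry over, with constants depending on $k$. The sampler of Theorem 3 meets the assumption for $p=2$, so the trade-off is tight up to the logarithm at every fixed depth.

**$L_1$ sampling and sqrt-cosine similarity.** The proof of (6) uses only that the $x_u$ are nonnegative unit vectors. Taking $x_u[z]=\sqrt{\mathbf f^k_u[z]/\|\mathbf f^k_u\|_1}$ gives an approximate $L_1$ sampler with the same guarantees for the Bhattacharyya coefficient, or sqrt-cosine similarity. For $k=1$ this measure equals the cosine, so the lower bounds of Section 4 apply as well.

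**Node attributes.** Suppose a node must return one of its attributes, such as a keyword, and similarity is the cosine of the attribute sets. The attributes then play the role of hubs, and $n$ counts nodes and attributes together. The value $\bot$ never occurs, so the lower bounds hold with no properness assumption.

## 6 Previous work

### 6.1 Coordinated sampling

COLOGNE [1] and its later version [2] build on min-wise hashing [3] and on $L_p$ sampling. They show that $S\le\cos$, and give a reverse inequality under coordinatewise assumptions on the two vectors. For sets, Shrivastava and Li [6] proved that the Jaccard similarity lies between $c^2$ and $c/(2-c)$. Inequality (2) is a weighted form of their observation. Theorem 1 shows that this quadratic gap, known for particular schemes, is shared by all proper samplers.

Bavarian et al. [8] determine the optimal worst-case collision probability as a function of total variation distance. Moulton and Jiang [7] prove that the exponential race is Pareto optimal. Both results are about making collisions frequent. Tracking the cosine also requires suppressing collisions, which is why our sampler deliberately gives up many collisions of the race.

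### 6.2 Locality-sensitive hashing

The closest earlier work is by Chierichetti, Kumar, Panconesi and Terolli [5]. They introduced the distortion of a similarity with respect to hashing and obtained tight bounds for several measures, including $\Theta(\sqrt n)$ for the cosine of sets. In their model the hash values are arbitrary, and the collision probability is compared with the similarity itself. Such a lower bound cannot survive monotone recalibration, because of SimHash [4]. We allow every monotone recalibration and restrict the hash values to the neighborhood.

The star and birthday bounds in Lemma 1 are standard, as is squaring a collision probability by composing two hashes. The term $c/\sqrt n$ in our sampler is in the spirit of the upper bounds of [5]. To our knowledge, Lemma 2, the two-threshold marking rule and the resulting trade-off are new. Christiani and Pagh [9] study the different problem of optimal search exponents for set similarity at given thresholds.

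The proof of Theorem 4 plays one reference vector against many nearly orthogonal ones. A similar idea is used by Barrett et al. [11] to bound the overlaps in hidden-variable models of quantum states.

## 7 Conclusions and future work

The collision probability of proper neighborhood samples cannot preserve cosine similarity. The quadratic gap of $L_2$ sampling is unavoidable, and for local samplers the achievable losses are described by $D^5R^8=\tilde\Theta(n)$. Apart from the logarithmic factor, two questions remain open.

1. What is the best distortion for samplers that may depend on the whole graph? Our results place it between $\Omega(n^{1/12})$ and $O(n^{1/5})$.
2. Can the guarantee of Theorem 3 be obtained in near-linear time for $k\ge2$? Our sampler needs the frequency vectors explicitly.
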